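# Sharp Thresholds for Approximately Truthful Auctions with Monotone Submodular Bidders and Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized DR-submodular optimization is assessed by two ratios, one for the reward and one for the regularizer. When the regularizer is a payment, these ratios measure incentives. Call a mechanism $(\alpha,\beta)$-truthful if honest reporting earns, in expectation, at least $\alpha$ times the value minus $\beta$ times the payment of any misreport. We study auctions of $m$ items to monotone submodular bidders, using polynomially many value queries, nonnegative payments and individual rationality in expectation. We show that they have a sharp threshold at

$$\alpha^*(\beta)=\min_{0\le a\le 1}\Big(\frac{\beta}{2-a}\Big)^a .$$

For fixed $\alpha<\alpha^*(\beta)$, an $\Omega(1/\log m)$ fraction of the optimal welfare is attainable. For fixed $\alpha>\alpha^*(\beta)$, a polynomial loss is unavoidable. The two notions of approximate truthfulness studied by Dughmi and Vondrák therefore have thresholds $1/e$ and $0.815\ldots$. The main tool is a tangent inequality that every nonnegative monotone DR-submodular function satisfies once its argument is multiplied by a suitable random scalar.

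## 1 INTRODUCTION

Many allocation systems optimize a reward with diminishing returns together with a second term of a simpler kind. Consider a platform that distributes advertising channels. The influence of a campaign is a DR-submodular function of its allocation, and the second term may express fairness or cost. Zuo et al. [2023] study such objectives online. They attach one ratio to each term, and without resource constraints they obtain the pair $(1-1/e,1)$ for a concave regularizer.

In practice the influence function is reported by the advertiser, and the second term is the advertiser's bill. An approximation error then becomes a reason to lie. An advertiser who knows a better solution than the platform can find may report a function that leads the platform to it. The platform can respond by offering fewer options, over which it optimizes more accurately. This raises a question about regularized optimization itself: how far can the two ratios be raised by restricting the available actions, if the restriction must keep a reasonable share of the value?

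Dughmi and Vondrák [2011] showed that the ratios cannot be raised all the way to one. For some absolute constant $\varepsilon>0$, mechanisms that are $(1-\varepsilon)$-approximately truthful lose a polynomial factor in welfare. Their theorem does not locate the point at which this loss begins.

We locate it for every weighting of value against payment. There are $n$ bidders with monotone submodular valuations over $m$ items, accessed by value queries. Mechanisms have nonnegative payments and are individually rational in expectation, and $\alpha,\beta>0$ are constants. Our contributions are as follows.

- We prove a tangent inequality for randomly scaled DR-submodular functions. With a concave regularizer and no budget, it gives $O(\sqrt T)$ regret at ratios $(0.815,1)$ against the best randomly scaled action.
- For $\alpha<\alpha^*(\beta)$, we give an $(\alpha,\beta)$-truthful auction with polynomially many queries and welfare ratio $\Omega(1/\log m)$.
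- For $\alpha>\alpha^*(\beta)$, we show that every $(\alpha,\beta)$-truthful auction with polynomially many queries has worst-case welfare ratio $m^{-\Omega(1)}$.
- In particular, honest reporting can be guaranteed a $\lambda$ fraction of the best possible utility, with welfare ratio $\Omega((nm)^{-\varepsilon})$ for every $\varepsilon>0$, if and only if $\lambda\le 1/e$. For one player under a cardinality constraint, the threshold between constant and polynomial loss is $0.815\ldots$.

Complete proofs appear in the supplementary material.

## 2 RELATED WORK

**Regularized submodular maximization.** The pair $(1-1/e,1)$ is attainable for a monotone submodular function plus a linear function [Sviridenko et al., 2017, Feldman, 2021], and up to an arbitrarily small error with a concave function [Mitra et al., 2021]. With linear costs and all sets available, efficient algorithms cannot beat $(1-e^{-\beta},\beta)$ [Bodek and Feldman, 2022]. In particular, they cannot guarantee any constant fraction of the optimal profit. Averaging gradients along a ray, as we do, is the non-oblivious technique of Filmus and Ward [2014] and Zhang et al. [2022]. Rubinstein and Zhao [2022] improve on $1-1/e$ by randomizing the budget. Their comparator changes with the budget, whereas ours is one point that is scaled at random.

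**Truthful auctions.** With value queries, deterministic and universally truthful mechanisms for submodular bidders lose a factor of about $\sqrt m$ [Dobzinski, 2011, Qiu and Weinberg, 2024]. Truthfulness in expectation allows ratio $1-1/e$ for coverage valuations [Dughmi et al., 2011]. With demand queries, a loss of $O((\log\log m)^2)$ is possible [Assadi et al., 2021]. Our auction uses the sampling and fixed-price framework of Dobzinski et al. [2006]. Cai et al. [2020] showed that posted-price mechanisms can work with approximate demand oracles. The new ingredient here is the menu offered to each bidder.

**Approximate truthfulness.** The closest work is Dughmi and Vondrák [2011]. We take from it the idea of amplifying a gap along nested hidden sets, which builds on the symmetry gap method [Vondrák, 2013]. We use a different family of hard functions, whose gap matches our algorithm.

## 3 PRELIMINARIES

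Inequalities between vectors are coordinatewise. A set $\mathcal P\subseteq\mathbb R_+^m$ is down-closed if $\mathbf 0\le\mathbf y\le\mathbf x\in\mathcal P$ implies $\mathbf y\in\mathcal P$. A continuously differentiable function $F$ is monotone DR-submodular if $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)\ge\mathbf 0$ whenever $\mathbf x\le\mathbf y$. On a convex domain, such a function is concave along nonnegative directions, so

$$F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\quad\text{if }\mathbf x\le\mathbf y\text{ or }\mathbf y\le\mathbf x.\tag{1}$$

A *valuation* is a monotone submodular function $f:2^{[m]}\to\mathbb R_+$ with $f(\emptyset)=0$. A value query returns $f(S)$ for a given $S$. We assume $m\ge2$.

We use the standard regret bound for composite gradient ascent.

**Lemma 1** [Duchi et al., 2010]. *Let $\mathcal P$ be compact and convex with diameter at most $d$, let $c$ be continuous and convex on $\mathcal P$, and let $\|\mathbf v_t\|\le G$. Let $\mathbf x_1$ minimize $c$, and set*

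$$\mathbf x_{t+1}=\arg\max_{\mathbf x\in\mathcal P}\Big\{\langle\mathbf v_t,\mathbf x\rangle-c(\mathbf x)-\frac{G\sqrt T}{2d}\|\mathbf x-\mathbf x_t\|^2\Big\}.\tag{2}$$

*Then $\sum_{t=1}^T\big(\langle\mathbf v_t,\mathbf y-\mathbf x_t\rangle+c(\mathbf x_t)-c(\mathbf y)\big)\le dG\sqrt T$ for every $\mathbf y\in\mathcal P$.*

## 4 PROBLEM FORMULATION

An auction queries the reported valuations $f_1,\dots,f_n$. It returns disjoint random bundles $S_1,\dots,S_n$ and random payments $p_1,\dots,p_n$. We require that payments are always nonnegative and that an honest bidder has nonnegative expected utility. Queries used to compute payments are counted. The *welfare ratio* is the worst case of $\mathbb E\sum_i f_i(S_i)/\mathrm{OPT}$, where $\mathrm{OPT}$ is the largest welfare of any allocation.

Fix the reports of all bidders except $i$. Let $(S_i,p_i)$ result from reporting the true valuation $f_i$, and let $(S_i',p_i')$ result from reporting any valuation. The mechanism is **$(\alpha,\beta)$-truthful** if it always satisfies

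$$\mathbb E[f_i(S_i)-p_i]\ \ge\ \alpha\,\mathbb E f_i(S_i')-\beta\,\mathbb E p_i'.\tag{3}$$

This has the form of the two-ratio regret of Zuo et al. [2023], with the outcome of a misreport as the comparator.

We also consider the *one-player public project*. Here the mechanism chooses a set of at most $k$ items for a single player, under the same requirements.

**Remark:** The pair $(1,1)$ is truthfulness in expectation. The pair $(\lambda,\lambda)$ is the definition of approximate truthfulness in Dughmi and Vondrák [2011, Eq. (2)]. The pair $(\lambda,1)$ is their weaker condition (3). For one player and no payments, both say that the algorithm optimizes within a factor $\lambda$ over its own range of lotteries.

## 5 MAIN RESULTS

We first prove the tangent inequality and apply it to regularized optimization. We then build the auction, and finally show that the threshold cannot be crossed. Hidden constants may depend on $\alpha$, $\beta$ and the parameter $\eta$ introduced below.

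The function

$$\phi(a)=a\ln\frac{2-a}{\beta},\qquad \phi'(a)=\ln\frac{2-a}{\beta}-\frac a{2-a},$$

is strictly concave on $[0,1]$. Let $a_0$ be its maximizer and put $\tau=(2-a_0)/\beta$, so that $\alpha^*(\beta)=\tau^{-a_0}$. The signs of $\phi'(0)$ and $\phi'(1)$ show the following:

- $\alpha^*(\beta)=\beta$ for $\beta\le1/e$, and $\alpha^*(\beta)<\beta$ for $\beta>1/e$.
- $\alpha^*$ is strictly increasing on $(0,2]$ and equals $1$ for $\beta\ge2$.

### 5.1 RANDOM SCALING WITH A CONCAVE REGULARIZER

The formula for $\alpha^*$ comes from the following special case.

**Example 1. (Constant elasticity)** Suppose a monotone DR-submodular influence function satisfies $F(s\mathbf x)=s^aF(\mathbf x)$ with $0<a<1$. Then $\langle\nabla F(\mathbf w),\mathbf w\rangle=aF(\mathbf w)$. Take positive vectors $\mathbf x,\mathbf y$, and let $s=(2-a)/\beta$ and $\mathbf w=s\mathbf x+\mathbf y$. Apply (1) downward from $\mathbf w$ to $\mathbf y$, and then upward from $s\mathbf x$ to $\mathbf w$:

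$$\begin{aligned}F(\mathbf y)&\le(1-a)F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf y\rangle\\&\le(1-a)F(s\mathbf x)+(2-a)\langle\nabla F(s\mathbf x),\mathbf y\rangle\\&=s^a\big(F(\mathbf x)+\langle\nabla F(\mathbf x),\beta\mathbf y-\mathbf x\rangle\big).\end{aligned}$$

The worst value of $s^{-a}$ over all elasticities is $\alpha^*(\beta)$.

A general function has no fixed elasticity. We recover the same bound by averaging over a wide range of scales. For a large constant $L$, let $U$ have density $\omega(u)\propto e^{-u^2/(2L)}$ on $[0,L]$, and define

$$s(u)=\frac{e^{u-L}}{1+\tau},\qquad Z=s(U),\qquad \tilde F(\mathbf x)=\mathbb E\,F(Z\mathbf x).$$

Write $z_0=s(0)$ and $\bar z=\mathbb EZ$. Since $z_0\le Z\le1$, every nonnegative monotone DR-submodular $F$ satisfies $z_0F\le\tilde F\le F$. The search direction is

$$\mathbf g_F(\mathbf x)=\frac\alpha\beta\Big(\mathbb E\big[(2-U/L)\,Z\,\nabla F(\tau Z\mathbf x)\big]+\omega(0)\,z_0\nabla F(\tau z_0\mathbf x)\Big).\tag{4}$$

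**Lemma 2.** *Let $0<\alpha<\alpha^*(\beta)$. There is an $L$, depending only on $\alpha$ and $\beta$, with the following property. For every nonnegative monotone DR-submodular $F$ on a down-closed convex set $\mathcal P$, and all $\mathbf x,\mathbf y\in\mathcal P$,*

$$\alpha\tilde F(\mathbf y)-\tilde F(\mathbf x)\le\langle\mathbf g_F(\mathbf x),\beta\mathbf y-\mathbf x\rangle .$$

For $\beta=1$, taking $\mathbf x$ to be the average of points $\mathbf y_t$ gives $\tilde F(\frac1T\sum_t\mathbf y_t)\ge\frac\alpha T\sum_t\tilde F(\mathbf y_t)$. Unlike the Jensen inequality of Zuo et al. [2023], this approximate version does not require the points to be ordered.

**Algorithm 1** Randomly Scaled Gradient Ascent

> **Input:** $\mathcal P$, convex cost $c$, parameters $(\alpha,\beta)$, horizon $T$.
>
> Let $\mathbf x_1$ minimize $c$ on $\mathcal P$. For $t=1,\dots,T$:
> 1. Draw a fresh copy $Z_t$ of $Z$ and play $Z_t\mathbf x_t$.
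> 2. Observe the reward function $F_t$. Form an unbiased estimate $\mathbf v_t$ of $\mathbf g_{F_t}(\mathbf x_t)$ from (4), using two gradients or unbiased estimates of them.
> 3. Update by (2).

**Assumption 1.**

1. $\mathcal P$ is compact, convex and down-closed, with diameter at most $d$.
2. The rewards $F_t$ are fixed in advance, nonnegative and monotone DR-submodular, with $\|\nabla F_t\|\le G$.
3. The regularizer $r$ is concave and $G$-Lipschitz.

**Theorem 1.** *Suppose Assumption 1 holds and $\alpha<\alpha^*(1)=0.815\ldots$. Run Algorithm 1 with $\beta=1$ and $c(\mathbf x)=-r(\bar z\mathbf x)$. For every $\mathbf y\in\mathcal P$,*

$$\mathbb E\Big[\sum_{t=1}^TF_t(Z_t\mathbf x_t)+Tr\Big(\frac1T\sum_{t=1}^TZ_t\mathbf x_t\Big)\Big]\ge\alpha\sum_{t=1}^T\mathbb EF_t(Z\mathbf y)+Tr(\bar z\mathbf y)-O(dG\sqrt T).$$

The comparator is scaled in the same way as the learner, so this does not improve on $1-1/e$ against unscaled actions. It is the right comparison for incentives, because a misreport can only produce an action that the mechanism offers.

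**Theorem 2.** *For every $\alpha<\alpha^*(1)$, the one-player public project has a mechanism without payments that is $(\alpha,\alpha)$-truthful, makes polynomially many value queries, and has welfare ratio $\Omega(1)$.*

### 5.2 PRICES AS REGULARIZERS

With several bidders, prices ration the items. Let $R$ be the set of unsold items. For $\mathbf x\in\mathbb R_+^R$, let $S(\mathbf x)$ contain each $j\in R$ independently with probability $1-e^{-x_j}$, and put $F_i(\mathbf x)=\mathbb Ef_i(S(\mathbf x))$. Bidder $i$ is offered the lotteries $S(Z\mathbf x)$ at the prices

$$c(\mathbf x)=p\sum_{j\in R}x_j^{1+\eta}.$$

Linear prices, with $\eta=0$, suffice below the threshold. Slightly convex prices also reach the threshold when $\beta<1$.

Let $\mu=\beta^{1/(1+\eta)}$, and take $Z$ from Lemma 2 with parameters $(\alpha,\mu)$.

**Algorithm 2** Randomly Scaled Posted Prices

> Run one of the following, each with probability $1/3$.
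> 1. Sell the whole set $[m]$ by a second-price auction.
> 2. Give $[m]$ to a uniformly random bidder for free.
> 3. Post prices:
>    - Put each bidder in a sample independently with probability $1/2$. Sampled bidders receive and pay nothing. Let $\hat b$ be their largest value for $[m]$, or $0$ if the sample is empty.
>    - Draw $l$ uniformly from $\{0,\dots,\lceil\log_2m\rceil\}$ and set $p=\alpha z_0\hat b\,2^{-l}/(4\beta)$.
>    - Visit the other bidders in a fixed order. For bidder $i$, simulate Algorithm 1 with parameters $(\alpha,\mu)$, reward $F_i$ in every round, cost $c$, and domain $[0,\mu H]^R$. Choose a uniformly random iterate $\mathbf x$, charge $c(\mathbf x)$, and allocate $S(Z\mathbf x)$.

Here $H=O(\log(nm))$, and each simulation has $\mathrm{poly}(n,m)$ rounds.

**Theorem 3.** *Let $\eta\ge0$, $0<\alpha\le\beta$ and $\alpha<\alpha^*(\beta^{1/(1+\eta)})$. For monotone submodular bidders, Algorithm 2 is $(\alpha,\beta)$-truthful, makes $\mathrm{poly}(n,m)$ value queries, and has welfare ratio $\Omega(n^{-\eta}/\log m)$. In particular, ratio $\Omega(1/\log m)$ is attainable whenever $\alpha<\alpha^*(\beta)$.*

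The proof has three steps. Lemmas 1 and 2 give (3) on each bidder's menu, up to a small additive error. The free allocation absorbs that error. Finally, each valuable item either earns revenue or remains available to its optimal owner.

### 5.3 BEYOND THE THRESHOLD

The next theorem covers all mechanisms in the model of Section 4, with arbitrary lotteries, arbitrary prices and unlimited computation.

**Theorem 4.** *Let $\alpha>\alpha^*(\beta)$. There are $\gamma>0$ and infinitely many pairs $n\le m$ for which every $(\alpha,\beta)$-truthful auction making at most $\exp(m^{1/3})$ value queries has welfare ratio $O(m^{-\gamma})$. If $\beta=1$, the same bound holds for the one-player public project with a suitable $k$.*

The proof constructs a valuation that looks like $|S|^a$ but is worth almost $(2-a)^a|S|^a$ on a hidden set. Thus Example 1 is tight. On the hidden set the valuation is again a power function, so the construction can be repeated. Above the threshold, each repetition costs the mechanism another constant factor.

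**Corollary 1.** *Fix $\lambda\in(0,1]$, and consider mechanisms as in Section 4 with polynomially many value queries.*

1. *There are $(\lambda,\lambda)$-truthful auctions with welfare ratio $\Omega((nm)^{-\varepsilon})$ for every $\varepsilon>0$ if and only if $\lambda\le1/e$.*
2. *For $(\lambda,1)$-truthful auctions, ratio $\Omega(1/\log m)$ is attainable if $\lambda<\alpha^*(1)$, and the loss is polynomial if $\lambda>\alpha^*(1)$.*
3. *For the one-player public project, under either notion, a constant ratio is attainable if $\lambda<\alpha^*(1)$, and the loss is polynomial if $\lambda>\alpha^*(1)$.*

*Proof.* If $\lambda\le1/e$ and $\eta>0$, then $\lambda=\alpha^*(\lambda)<\alpha^*(\lambda^{1/(1+\eta)})$, so Theorem 3 applies. If $\lambda>1/e$, then $\lambda>\alpha^*(\lambda)$, so Theorem 4 applies. The other parts follow from Theorems 2–4, since $(\lambda,\lambda)$-truthfulness implies $(\lambda,1)$-truthfulness. ∎

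## 6 NUMERICAL VALUES

For $1/e\le\beta\le2$, the equation $\phi'(a_0)=0$ parametrizes the threshold:

$$\beta=(2-a_0)\,e^{-a_0/(2-a_0)},\qquad\alpha^*=e^{-a_0^2/(2-a_0)}.$$

The table compares it with the limit $1-e^{-\beta}$ that applies when all sets are offered at linear prices.

| $a_0$ | $\beta$ | $1-e^{-\beta}$ | $\alpha^*(\beta)$ |
|---|---|---|---|
| 1 | 0.368 | 0.308 | 0.368 |
| 0.75 | 0.686 | 0.496 | 0.638 |
| 0.545 | 1 | 0.632 | 0.815 |
| 0.25 | 1.517 | 0.781 | 0.965 |
| 0 | 2 | 0.865 | 1 |

The welfare constants deteriorate quickly near the threshold. Our proof takes $L=O((\alpha^*(\beta)-\alpha)^{-2})$ and loses a factor of order $e^{L}$. The results therefore settle the asymptotic question and do not provide a practical auction.

## 7 CONCLUSION

We have located the boundary between logarithmic and polynomial welfare loss for approximately truthful auctions with monotone submodular bidders and value queries. Multiplying the allocation by one random scalar approaches this boundary, and no menu passes it. We have not determined whether the logarithmic loss can be removed, what happens exactly on the boundary for $\beta\ge1$, or how the best exponent $\gamma$ varies with $(\alpha,\beta)$.

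---

# SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 2

**Step 1: one value of $\tau$ serves every elasticity.** We claim that

$$J(a):=\tau^a\Big(1-a+\frac{a(2-a)}{\beta\tau}\Big)\le\frac1{\alpha^*(\beta)}\qquad(0\le a\le1).\tag{5}$$

The bracket is positive and concave, so $\ln J$ is concave. Since $\beta\tau=2-a_0$, the bracket equals $1$ at $a_0$. Hence $J(a_0)=1/\alpha^*(\beta)$ and

$$(\ln J)'(a_0)=\ln\tau-\frac{a_0}{2-a_0}=\phi'(a_0).$$

Thus $a_0$ satisfies the first-order condition for maximizing $\ln J$ on $[0,1]$, which proves (5).

**Step 2: an affine upper bound.** Write $a=u/L$ and $s=s(u)$, so that $\omega'=-a\omega$ and $s'=s$. Integrals are over $u\in[0,L]$ unless stated otherwise. Define

$$\mathbf w=s(\tau\mathbf x+\mathbf y),\quad h(u)=F(\mathbf w),\quad P(u)=F(s\tau\mathbf x),\quad Q(u)=s\langle\nabla F(s\tau\mathbf x),\mathbf y\rangle .$$

These points lie in $\mathcal P$ because $s(1+\tau)\le1$. We have $h'=\langle\nabla F(\mathbf w),\mathbf w\rangle$ and $\nabla F(\mathbf w)\le\nabla F(s\tau\mathbf x)$. Two applications of (1) give

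$$F(s\mathbf y)\le h-h'+Q,\qquad h\le P+Q.$$

Integration by parts gives

$$\int\omega(h-h')=\int(1-a)\omega h+\omega(0)h(0)-\omega(L)h(L).$$

Drop the last term, and use $h\le P+Q$ and $1-a\ge0$. This yields

$$\tilde F(\mathbf y)\le A+\langle\mathbf b,\mathbf y\rangle,\qquad A=\int(1-a)\omega P+\omega(0)P(0),\qquad\mathbf b=\frac\beta\alpha\,\mathbf g_F(\mathbf x).\tag{6}$$

Neither $A$ nor $\mathbf b$ depends on $\mathbf y$.

**Step 3: the value at $\mathbf x$.** Concavity along rays and $F(\mathbf 0)\ge0$ give $0\le P'\le P$. Also $((2-a)\omega)'=-(a(2-a)+1/L)\,\omega$. Integrating by parts again,

$$\tau\langle\mathbf b,\mathbf x\rangle=\int(2-a)\omega P'+\omega(0)P'(0)\le\int\Big(a(2-a)+\frac1L\Big)\omega P+\omega(L)P(L).$$

By (5), with constants depending only on $\beta$,

$$A+\frac{\langle\mathbf b,\mathbf x\rangle}\beta\le\frac1{\alpha^*(\beta)}\int\tau^{-a}\omega P+O\Big(\frac1L\int\omega P+\omega(0)P(0)+\omega(L)P(L)\Big).\tag{7}$$

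Put $\ell=\ln\tau$ and assume $L\ge\max(1,|\ell|)$. Extend $\omega$ and $s$ by their formulas, and let $K(u)=\omega(u)F(s(u)\mathbf x)$ on $[0,L]\cup[\ell,L+\ell]$, where $s(u)\le1$. Then

$$\int K=\tilde F(\mathbf x),\qquad\omega P\le\max(1,\tau)K,\qquad\tau^{-a}\omega(u)P(u)=e^{\ell^2/(2L)}K(u+\ell).$$

The derivative of $F(s(u)\mathbf x)$ lies between $0$ and its value. Therefore

$$-\frac uL\,K\le K'\le\Big(1-\frac uL\Big)K.$$

It follows that $K\ge e^{-1/2}K(0)$ on $[0,\sqrt L]$ and $K\ge e^{-1/2}K(L)$ on $[L-\sqrt L,L]$. Hence

$$K(0)+K(L)\le4\tilde F(\mathbf x)/\sqrt L.$$

Since $|K'|\le2K$, we also have

$$\int_\ell^{L+\ell}K\le\tilde F(\mathbf x)+|\ell|e^{2|\ell|}\big(K(0)+K(L)\big).$$

So the right side of (7) is at most $\big(1/\alpha^*(\beta)+O(L^{-1/2})\big)\tilde F(\mathbf x)$. For large $L$, this is at most $\tilde F(\mathbf x)/\alpha$. Together with (6),

$$\alpha\tilde F(\mathbf y)\le\tilde F(\mathbf x)+\frac\alpha\beta\langle\mathbf b,\beta\mathbf y-\mathbf x\rangle.\qquad∎$$

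**Consequence for Algorithm 1.** Suppose the $F_t$ satisfy the hypotheses of Lemma 2 on a domain containing $\mathcal P$ and $\mathbf y$, and suppose $\beta\mathbf y\in\mathcal P$. Let the gradient estimates have norm at most $G$, so that $\|\mathbf v_t\|=O(G)$. Apply Lemma 1 with comparator $\beta\mathbf y$, take expectations, and apply Lemma 2:

$$\frac1T\,\mathbb E\sum_{t=1}^T\big(\tilde F_t(\mathbf x_t)-c(\mathbf x_t)\big)\ge\frac\alpha T\sum_{t=1}^T\tilde F_t(\mathbf y)-c(\beta\mathbf y)-O\Big(\frac{dG}{\sqrt T}\Big).\tag{8}$$

## B PROOFS OF THEOREMS 1 AND 2

**Theorem 1.** The vectors $(Z_t-\bar z)\mathbf x_t$ are martingale differences of norm at most $d$. Their sum therefore has expected norm at most $d\sqrt T$. Since $r$ is Lipschitz and concave,

$$\mathbb E\,Tr\Big(\frac1T\sum_tZ_t\mathbf x_t\Big)\ge\mathbb E\sum_tr(\bar z\mathbf x_t)-dG\sqrt T.$$

Also $\mathbb EF_t(Z_t\mathbf x_t)=\mathbb E\tilde F_t(\mathbf x_t)$. Now apply (8) with $\beta=1$. ∎

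**Theorem 2.** We use the rounding of Dughmi [2011]. Let $\mathcal P=\{\mathbf x\ge\mathbf 0:\sum_jx_j\le k\}$. Make $k$ independent draws, each giving item $j$ with probability $x_j/k$ and otherwise giving nothing. Let $F(\mathbf x)$ be the expected value of the resulting set.

If $S'$ is the result of $k-1$ draws, then $\partial_jF=\mathbb E[f(S'\cup\{j\})-f(S')]$. Increasing $\mathbf x$ enlarges $S'$ under a coupling, so $F$ is monotone DR-submodular. The same formula gives an unbiased gradient estimate from $m+1$ queries, with entries in $[0,f([m])]$.

At the indicator of an optimal $k$-set, each draw closes at least a $1/k$ fraction of the remaining gap in expectation. Hence

$$V:=\max_{\mathcal P}\tilde F\ge z_0(1-1/e)\,\mathrm{OPT}\ge z_0(1-1/e)f([m])/m.$$

Choose $\alpha'\in(\alpha,\alpha^*(1))$ and run Algorithm 1 with parameters $(\alpha',1)$ and $c=0$. Choose a uniformly random iterate $\mathbf x$ and round $Z\mathbf x$. By (8), polynomially many rounds give expected value at least $\alpha V$. Every report produces a mixture of lotteries from the same family, and each of them is worth at most $V$ to the player. ∎

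## C PROOF OF THEOREM 3

**Step 1: one bidder.** Fix $R$, $p$ and an honest bidder $i$. We have

$$\partial_jF_i(\mathbf x)=\mathbb E\big[f_i(S(\mathbf x)\cup\{j\})-f_i(S(\mathbf x))\big].$$

So $F_i$ is monotone DR-submodular on $\mathbb R_+^R$. Its gradient has an unbiased estimate from $m+1$ queries, with entries in $[0,f_i([m])]$.

Note that $\alpha<1$, and put $\zeta=(1-\alpha)/n$. Choose $H$ with $me^{-z_0H}\le\zeta/2$. Truncating the coordinates of any $\mathbf y\ge\mathbf 0$ at $H$ does not raise its price, and lowers $\tilde F_i$ by at most $\zeta f_i([m])/2$. After truncation, $\mu\mathbf y$ lies in the domain of the simulation, and $c(\mu\mathbf y)=\beta c(\mathbf y)$.

Apply (8) with parameters $(\alpha,\mu)$. After $\mathrm{poly}(n,m)$ rounds, the selected point satisfies

$$\mathbb E\big[\tilde F_i(\mathbf x)-c(\mathbf x)\big]\ge\alpha\tilde F_i(\mathbf y)-\beta c(\mathbf y)-\zeta f_i([m])\qquad\text{for all }\mathbf y\in\mathbb R_+^R.\tag{9}$$

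If $f_i([m])=0$, we take $\mathbf x=\mathbf 0$.

**Step 2: incentives.** We compare the two sides of (3) in each branch.

- Branch 1 is truthful and individually rational. If a misreport gives value $v'$ and payment $p'$, then $\alpha v'-\beta p'\le\alpha(v'-p')$, which is at most the honest utility.
- In branch 2, the left side of (3) exceeds the right side by $(1-\alpha)f_i([m])/n=\zeta f_i([m])$.
- In branch 3, a sampled bidder gets nothing under any report. For any other bidder, $R$ and $p$ do not depend on that bidder's report. A misreport only selects a random point $\mathbf y$ of the same menu. By (9), inequality (3) fails by at most $\zeta f_i([m])$.

Averaging the branches proves (3). Taking $\mathbf y=\mathbf 0$ in (9), and adding the utility from branch 2, proves individual rationality.

**Step 3: welfare.** Let $(S_i^*)$ be an optimal allocation. Order each $S_i^*$, and let $q_j$ be the marginal value of item $j$ to its owner in that order. Then $\sum_jq_j=\mathrm{OPT}$, and $f_i(X)\ge\sum_{j\in X}q_j$ for all $X\subseteq S_i^*$. Let $b=\max_if_i([m])$ be attained by bidder $i^*$. Every $q_j$ is at most $b$.

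In branch 3, condition on a sample containing $i^*$ and on $l$. Put $\theta=b2^{-l}$, so that $\beta p=\alpha z_0\theta/4$. Let $X$ be the set of items with $q_j\ge\theta$ whose optimal owner is not sampled. Let $\sigma_j$ be the probability that item $j$ is allocated.

For bidder $i$, let $X_i$ be the part of $X\cap S_i^*$ that is unsold when $i$ is visited. For $\mathbf y=\mathbf 1_{X_i}$,

$$\alpha\tilde F_i(\mathbf y)-\beta c(\mathbf y)\ge\big(\alpha(1-e^{-z_0})\theta-\beta p\big)|X_i|\ge\beta p\,|X_i|.$$

By (9), the total expected utility is at least $\beta p\sum_{j\in X}(1-\sigma_j)-b$.

Let $x_{ij}$ be the amount of item $j$ chosen for bidder $i$, and zero if the item is not offered to $i$. Then $\sigma_j\le\sum_i\mathbb Ex_{ij}$. By convexity, the expected revenue from item $j$ is

$$p\sum_i\mathbb Ex_{ij}^{1+\eta}\ge p\,n^{-\eta}\sigma_j^{1+\eta}.$$

Welfare is utility plus revenue, and either $\sigma_j$ or $1-\sigma_j$ is at least $1/2$. So the conditional expected welfare is at least $\Omega(n^{-\eta})\,\theta|X|-b$.

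If $b/m\le q_j\le b$, some value of $l$ gives $q_j/2\le\theta\le q_j$. The items with $q_j<b/m$, together with those of $i^*$, contribute at most $2b$ to $\mathrm{OPT}$. Each other owner is outside the sample with probability $1/2$, and $i^*$ is inside it with probability $1/2$. Hence branch 3 has expected welfare at least

$$\Omega\Big(\frac{n^{-\eta}}{\log m}\Big)(\mathrm{OPT}-2b)^+-\frac b2 .$$

Branch 1 has welfare $b$. Adding the two proves the bound. The last sentence of the theorem follows with $\eta=0$, because $\alpha^*(\beta)\le\beta$. ∎

## D PROOF OF THEOREM 4

### D.1 A power function with a hidden gain

**Lemma 3.** *Let $0<a<1$ and $0<\varepsilon\le1/2$. There is a monotone DR-submodular function $\psi(r,z)$ on $\{r>0,\ z\ge0\}$ such that*

$$\psi(r,z)=(r+z)^a\ \text{ if }z\le\varepsilon r,\qquad\psi(r,z)\ge\kappa z^a\ \text{ everywhere},$$

*where $\kappa\to(2-a)^a$ as $\varepsilon\to0$.*

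*Proof.* Let $w$ be the symmetric function given for $x\ge y\ge0$, $x>0$, by

$$w(x,y)=x^a+\frac a{2-a}\,y\,x^{a-1}.$$

In this region,

$$w_x=ax^{a-1}-\frac{a(1-a)}{2-a}\,yx^{a-2}\ge0,\qquad w_y=\frac a{2-a}\,x^{a-1}\ge0.$$

These derivatives agree when $x=y$, so $w$ is continuously differentiable across the diagonal. Moreover,

$$w_{xx}=-a(1-a)x^{a-3}(x-y)\le0,\qquad w_{xy}\le0,\qquad w_{yy}=0.$$

Put $\sigma=1+(1-a)\varepsilon$, $\nu=(2-a)/\sigma$ and $C=\sigma(1+\varepsilon)^{a-1}$. Define

$$\psi(r,z)=\begin{cases}(r+z)^a,&z\le\varepsilon r,\\ C\,w(r,\nu z),&z\ge\varepsilon r.\end{cases}$$

Since $\nu\varepsilon<1$, near the ray $z=\varepsilon r$ the second expression equals $(1+\varepsilon)^{a-1}(\sigma r^a+azr^{a-1})$. This is the tangent in $z$ to the first expression at $z=\varepsilon r$. The values and the $z$-derivatives thus agree along the ray, and so the gradients agree.

Hence $\psi$ is continuously differentiable. On each of its three pieces, its first derivatives are nonnegative and its second derivatives are nonpositive. So it is monotone DR-submodular. Finally, monotonicity in $r$ gives $\psi(r,z)\ge\psi(0^+,z)=\kappa z^a$, where $\kappa=C\nu^a$. ∎

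### D.2 Nested hidden sets

Since $\alpha>\alpha^*(\beta)$, we can fix $a\in(0,1)$ and then $\varepsilon$ so that

$$\xi:=\frac{\beta^a}{\alpha\kappa}<1.$$

Let $D$ be a large integer. For a large integer constant $M$, chosen below, set

$$m=M^D,\qquad B=\sqrt m,\qquad\delta=(\varepsilon/4)^D.$$

Let $A_0=[m]$. Obtain $A_{l+1}$ by keeping each element of $A_l$ independently with probability $\varepsilon/4$. Define

$$f^{(l)}(S)=(|S\cap A_l|+B)^a-B^a,$$

$$h^{(l)}(S)=\psi\big(|S\cap(A_l\setminus A_{l+1})|+B,\ |S\cap A_{l+1}|\big)-B^a .$$

Both are valuations by Lemma 3. Once $\varepsilon B\ge1$, their singleton values are at most $1$, so both are bounded by $m$. Also,

$$f^{(l)}(S)\le|S\cap A_l|^a,\qquad h^{(l)}\ge\kappa f^{(l+1)}-B^a.\tag{10}$$

Fix $A_l$ and a set $S$. Write $s=|S\cap A_l|$ and $z=|S\cap A_{l+1}|$. If $h^{(l)}(S)\ne f^{(l)}(S)$, then $z>\varepsilon(s-z+B)$, and so $z>\varepsilon(s+B)/2$. Since $\mathbb Ee^z\le e^{(e-1)\varepsilon s/4}\le e^{\varepsilon s/2}$, Markov's inequality gives

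$$\Pr\big[h^{(l)}(S)\ne f^{(l)}(S)\big]\le e^{-\varepsilon B/2}.\tag{11}$$

### D.3 Amplification for one bidder

Consider an $(\alpha,\beta)$-truthful mechanism for one bidder, as in Section 4, with at most $\exp(m^{1/3})$ queries. For an honest report $f$, let $v(f)$ be the expected value, $p(f)$ the expected payment, and $\mathcal U(f)=v(f)-p(f)$. Put

$$c_l=(\alpha\kappa/\beta)^l,\qquad u_l=\mathbb E\,\mathcal U(c_lf^{(l)}),$$

where the expectation is over the hidden sets.

A bidder with valuation $c_lh^{(l)}$ may report $c_{l+1}f^{(l+1)}$. By (3) and (10),

$$\mathcal U(c_lh^{(l)})\ge\beta\,\mathcal U(c_{l+1}f^{(l+1)})-\alpha c_lB^a.\tag{12}$$

Next, fix $A_l$ and the mechanism's randomness, and run it on $c_lf^{(l)}$. Its queries and its output do not depend on $A_{l+1}$. By (11), the functions $f^{(l)}$ and $h^{(l)}$ agree on all these sets, except with probability at most

$$q=(e^{m^{1/3}}+1)\,e^{-\varepsilon B/2}.$$

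When they agree, the run on $c_lh^{(l)}$ is identical and gives the same utility. Otherwise its utility is at most $c_lm$, because payments are nonnegative, while the first run has utility at least minus its payment. Individual rationality gives $p(c_lf^{(l)})\le c_lm$. Therefore

$$\mathbb E\,\mathcal U(c_lh^{(l)})\le u_l+2qc_lm.\tag{13}$$

Combine (12) and (13), multiply by $\beta^l$, and sum over $l$:

$$\beta^Du_D\le u_0+\Delta,\qquad\Delta=(\alpha B^a+2qm)\sum_{l<D}(\alpha\kappa)^l.$$

For large $D$, we have $\Delta\le C_1^Dm^{a/2}$, where $C_1$ does not depend on $M$.

It remains to pass from utility to value. Define the random *target valuation*

$$g=\frac{\alpha}{1+\beta}\,c_Df^{(D)}.$$

A bidder with valuation $c_Df^{(D)}$ may report $g$. So (3) and individual rationality give

$$\mathcal U(c_Df^{(D)})\ge(1+\beta)v(g)-\beta p(g)\ge v(g).$$

Since $u_0\le v(f^{(0)})$, we conclude that

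$$\mathbb E\,v(g)\le\beta^{-D}\big(v(f^{(0)})+\Delta\big).\tag{14}$$

### D.4 Auctions

Set $N_1=1/\delta$, $N_0=\beta^{-D}N_1$ and $n=\lceil N_0+N_1\rceil$. Choose $M$ so large that, as $D\to\infty$,

$$n\le m,\qquad\Delta\le(m/N_0)^a,\qquad B=o(\delta m).$$

Draw the bidders independently. With probability $N_0/n$, a bidder has valuation $f^{(0)}$. With probability $N_1/n$, the bidder has an independent copy of $g$. Otherwise the valuation is zero.

Given an auction, define a one-bidder mechanism as follows. Place the bidder in a uniformly random position, and draw all other bidders from this distribution. This mechanism inherits (3), the payment conditions and the query bound. So (14) applies to it.

*The auction's welfare.* Let $\bar s$ be the expected bundle size under the report $f^{(0)}$. Bidders of this type receive $N_0\bar s$ items in expectation, so $\bar s\le m/N_0$. By (10) and concavity, $v(f^{(0)})\le(m/N_0)^a$. Using (14), the expected welfare is

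$$N_0\,v(f^{(0)})+N_1\,\mathbb Ev(g)\le3N_0^{1-a}m^a.\tag{15}$$

*The optimal welfare.* With probability $1-o(1)$, the number of target bidders lies in $[N_1/2,2N_1]$. Condition on such a set of target bidders. Give each of them the items that lie in its own set $A_D$ and in that of no other target bidder.

The size of each bundle is binomial, with mean at least $\delta m(1-\delta)^{2/\delta}\ge\delta m/16$. It is therefore at least $\delta m/32$ with probability $1-o(1)$. Since $B=o(\delta m)$,

$$\mathbb E\,\mathrm{OPT}=\Omega\big(N_1c_D(\delta m)^a\big)=\Omega\big(c_DN_1^{1-a}m^a\big).\tag{16}$$

Dividing (15) by (16), the welfare ratio is

$$O\big(\beta^{-D(1-a)}/c_D\big)=O(\xi^D)=O(m^{-\gamma}),\qquad\gamma=\frac{\ln(1/\xi)}{\ln M}>0.$$

### D.5 The one-player public project

Let $\beta=1$, keep the same $M$, and take $k=\lceil\delta m\rceil$. Then $v(f^{(0)})\le k^a$ and $\Delta\le k^a$. So (14) gives $\mathbb Ev(g)\le2k^a$.

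With probability $1-o(1)$, the set $A_D$ has at least $k/2$ elements. Since $B=o(k)$, the expected optimum for $g$ is $\Omega(c_Dk^a)$. The welfare ratio is therefore $O(1/c_D)=O(\xi^D)=O(m^{-\gamma})$. ∎
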